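\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\C{{\mathbf C}}
\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\Gin{\mathfrak G}
\def\car{\mathbf 1}
\def\dif{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\vp{\varphi}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}

\begin{document}
\title[Peaks and valleys in the simulation of the Ginibre process]{Peaks and
valleys in the sequential simulation of the Ginibre process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sequential algorithm for determinantal point processes draws each point
from a random density. For the Ginibre process with $N$ points, we find the
exact exponents of the maximum, the upper level sets and the typical value of
these densities. A transition occurs when $N^{1/9}$ points remain to be drawn.
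As an application, knowing the exact height of the peaks saves one ninth of the
proposals of the usual rejection method.
\end{abstract}
\maketitle

\section{Introduction}

Determinantal point processes (DPP) go back to Macchi's model of fermions
\cite{Mac}. Their basic planar example is the Ginibre process, formed by the
eigenvalues of a complex Gaussian matrix. DPP are commonly simulated with the
algorithm of \cite{HKPV}, which draws each point from its conditional density
given the earlier ones. Decreusefond and Moroz plot such densities
\cite[Figure~1]{DM} and observe that they develop peaks and valleys which slow
down rejection sampling. This leads them to a sampler without rejection. We ask
about the picture itself: how high are the peaks, how much room do they take,
and how low is the ground between them?

We answer for the Ginibre process with $N$ points. When $k$ points remain to be
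drawn, write the next density as $h_k/(\pi k)$. Then $0\le h_k\le1$, and the
mean of $h_k$ is about $\eps=k/N$ in the disc filled by the points. Let
$\eps=N^{-b+o(1)}$ with $0<b\le1$. We show that $h_k$ is $\eps^{3/2+o(1)}$ at a
typical location, and $\eps^{1/2+o(1)}$ at the location actually drawn. For
$0<q<3/2$, it exceeds $\eps^{3/2-q}$ on a set of area $N^{1-bq^2/2+o(1)}$,
provided that this exponent is positive. The highest peak has two regimes:
\begin{equation*}
\max h_k\to1\quad\text{if } b<\frac89,\qquad\quad
\max h_k=N^{\sqrt{2b}-3b/2+o(1)}\quad\text{if } b\ge\frac89 .
\end{equation*}
Thus the trivial bound $h_k\le 1$ is sharp until about $N^{1/9}$ points remain,
and then it ceases to be.

This has two consequences. The usual rejection method \cite{LMR} makes about
$N\log N$ proposals \cite{BTA}, and one may try to accelerate it with sharper
bounds on the densities, see \cite{BTA,LR}. We prove that with the same
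proposal law and the best constant at every step, it still makes
$(8/9+o(1))N\log N$ proposals. Secondly, if $k$ eigenvalues are erased at
random, then $k=N^{1/9}$ is the threshold above which the others reveal the
position of some erased one to within a bounded distance.

The closest earlier results concern the characteristic polynomial, which is
essentially the case $k=1$. Its log-modulus is asymptotically a Gaussian free
field \cite{RV}. Its moments were computed in \cite{WW}, and Lambert \cite{Lam}
found its maximum and the area of its thick points in the bulk. Its convergence
to Gaussian multiplicative chaos is the subject of \cite{BDHK,CL,CFG}. Our
exponents for $k=1$ are those given by \cite{Lam}, and the special role of
$q=3/2$ matches the pre-freezing predicted by Fyodorov \cite{Fyo} for normalized
chaos. For growing $k$, however, $h_k$ is the diagonal of the reproducing kernel
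of a random space of large dimension, which these works do not address. The
structure of DPP conditioned on a random part of their points is studied in
\cite{CG}, and conditioning on the outside of a domain in \cite{GP}. We are not
aware of earlier exponents for $h_k$ when $k$ is a power of $N$.

Here is the heuristic. Let $P$ be the characteristic polynomial and
$\ell=\eps^{-1/2}$ the spacing of the missing points. Then $h_k(x)$ should
behave as $|P(x)|^2e^{-|x|^2}$ divided by the integral of this function over
the disc of radius $\ell$ around $x$. This ratio is about $\ell^{-3}e^{Y}$ with
$Y$ centered Gaussian of variance $2\log\ell$. It reaches $1$ with probability
$\ell^{-9/4}$, and $N\ell^{-9/4}=1$ means $k=N^{1/9}$. The main difficulty is
to bound simultaneously all the polynomials which vanish at the drawn points.
We do so by showing that, for functions vanishing on the Ginibre process,
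Jensen's inequality improves by a full power of the radius
(Lemma~\ref{lem:jensen}). The lower bounds follow the scheme of tilting and
truncated second moments familiar from multiplicative chaos \cite{Ber,Lam}.

Section~\ref{sec:dpp} recalls the Ginibre process and the algorithm.
Section~\ref{sec:pot} gathers estimates on the logarithmic potential. The
exponents are established in Section~\ref{sec:heights}, and the two
applications in Section~\ref{sec:simul}.

\section{The Ginibre process}
\label{sec:dpp}

We write $B(x,r)$ for an open disc, $|U|$ for the area of $U\subset\C$, and
$\xi(U)$ for the number of points of a configuration $\xi$ in $U$. We set
$\xi(F)=\sum_{v\in\xi}F(v)$ and $\|f\|^2=\int_\C|f|^2e^{-|z|^2}\dif z$. An event
holds with high probability (w.h.p.) if its probability tends to $1$ as
$N\to\infty$. It holds with overwhelming probability (w.o.p.) if it fails with
probability $O(N^{-A})$ for every $A$. The constants $c,C>0$ may depend on fixed
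parameters, but not on $N$, on centers or on radii. We always assume $N$ large.

\subsection{Basic properties}

For $N\le\infty$, the Ginibre process $\Gin_N$ is the DPP with kernel
\begin{equation*}
K_N(x,y)=\frac1\pi\sum_{0\le j<N}\frac{(x\bar y)^j}{j!}\,e^{-(|x|^2+|y|^2)/2}
\end{equation*}
with respect to the Lebesgue measure. Unless otherwise stated, $\xi$ has law
$\Gin_N$ with $N$ finite. Its points, in random order, have density
\begin{equation}\label{eq:density}
\Bigl(N!\prod_{j<N}\pi j!\Bigr)^{-1}|\Delta(z_1,\dots,z_N)|^2\,e^{-\sum|z_i|^2},
\end{equation}
where $\Delta$ is the Vandermonde determinant. The process $\Gin_\infty$ is
stationary.

Let $\Gamma_1,\Gamma_2,\dots$ be independent Gamma variables of shapes
$1,2,\dots$. By Kostlan's theorem (\cite{Kos}, \cite[Theorem~26]{HKPV}), the
squared moduli of the points of $\Gin_N$ are distributed as
$\{\Gamma_j,\ j\le N\}$. The reduced Palm measure of $\Gin_\infty$ at $0$ is
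obtained by deleting the first term of the kernel \cite{ST}, so its squared
moduli are distributed as $\{\Gamma_j,\ j\ge2\}$. The Chernoff bound gives
\begin{equation}\label{eq:gamma}
\P\bigl(|\sqrt{\Gamma_j}-\sqrt j|\ge y\bigr)\le2e^{-y^2}.
\end{equation}

Fix $\kappa\in(0,1)$ and set
\begin{equation*}
R=(1-\kappa)\sqrt N/10,\qquad D_i=B(0,\kappa\sqrt N+iR),\qquad D=D_0 .
\end{equation*}
One may take $\kappa=1/2$ everywhere except in Theorem~\ref{thm:typical}. The
first item below is the truncation estimate of \cite[Section~5]{DM}. The second
is a covariance inequality of \cite{PDL}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item For $0<\rho<\sqrt N$, one can couple $\Gin_N$ and $\Gin_\infty$ so that
they agree on $B(0,\sqrt N-\rho)$ with probability at least
$1-C\sqrt Ne^{-\rho^2}$.
\item Let $U,V$ be disjoint and bounded. If $F,G$ are $[0,1]$-valued functions
of $\xi\cap U$ and $\xi\cap V$ respectively, then
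$\Cov(F,G)\le\int_{U\times V}e^{-|x-y|^2}\dif x\dif y$ under $\Gin_\infty$.
\item Fix $c>0$. W.o.p., $\xi\subset B(0,2\sqrt N)$, every unit disc contains
at most $\log N$ points, and every disc in $D_1$ of radius $d\ge N^c$ contains
at least $d^2/2$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
A DPP is a mixture of projection DPP in which each eigenfunction is kept
independently, with probability equal to its eigenvalue \cite{HKPV}. Hence, for
two kernels with the same eigenfunctions and with eigenvalues $\lambda_j$ and
$\lambda_j'$, there is a coupling such that
\begin{equation}\label{eq:coupling}
\P(\xi\ne\xi')\le\sum_j|\lambda_j-\lambda_j'|.
\end{equation}
In (1) this sum is $\sum_{j>N}\P(\sqrt{\Gamma_j}<\sqrt N-\rho)$, and
\eqref{eq:gamma} applies.

The functions $\xi(U)\pm F$ and $\xi(V)\pm G$ are increasing. By negative
association \cite{Lyo}, $\Cov(\xi(U)+F,\xi(V)+G)$ and
$\Cov(\xi(U)-F,\xi(V)-G)$ are nonpositive. Adding them gives
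$\Cov(F,G)\le-\Cov(\xi(U),\xi(V))=\int_{U\times V}|K_\infty|^2$, whence (2).

The first claim of (3) follows from \eqref{eq:gamma}. A disc of radius $2$
contains $n$ points or more with probability at most $4^n/n!$. The number of
points in a disc of radius $d$ in $D_1$ is a sum of independent Bernoulli
variables with mean $(1-o(1))d^2$. A union bound over discs with integer
centers and radii gives the other two claims.
\end{proof}

\subsection{Sequential simulation}

The algorithm of \cite{HKPV}, which is Algorithm~1 of \cite{DM}, returns
$(W_1,\dots,W_N)$ with density \eqref{eq:density}. For $1\le k\le N$, let
\begin{equation*}
\eta=\{W_1,\dots,W_{N-k}\},\qquad\zeta=\{W_{N-k+1},\dots,W_N\},\qquad
\xi=\eta\cup\zeta,\qquad\eps=k/N .
\end{equation*}
Given $\xi$, the set $\zeta$ is a uniform subset of size $k$. Let $V_\eta$ be
the space of polynomials of degree less than $N$ which vanish on $\eta$, and
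let $f_1,\dots,f_k$ be an orthonormal basis of it. Given $\eta$, the
configuration $\zeta$ is the projection DPP associated with $V_\eta$, and
$W_{N-k+1}$ has density $h_k/(\pi k)$, where
\begin{equation}\label{eq:h}
h_k(x)=\pi e^{-|x|^2}\sum_{i=1}^k|f_i(x)|^2
=\pi\max_{f\in V_\eta\setminus\{0\}}\frac{|f(x)|^2e^{-|x|^2}}{\|f\|^2}.
\end{equation}
We have $h_1\le\dots\le h_N$, and $h_N(x)=\P(\Gamma_N>|x|^2)\le1$. Since
$h_k/\pi$ is the conditional intensity of $\zeta$, for $F\ge0$,
\begin{equation}\label{eq:campbell}
\E\int h_k(x)F(x,\eta)\dif x=\pi\,\E\sum_{w\in\zeta}F(w,\eta).
\end{equation}
In particular $\E h_k=\eps h_N$.

For an entire function $f$, the subharmonicity of $\log|f|$ and Jensen's
inequality give
\begin{equation}\label{eq:submean}
|f(x)|^2e^{-|x|^2}\le\frac{e^{\rho^2}}{2\pi\rho}\int_{|z-x|=\rho}|f(z)|^2e^{-|z|^2}\,|\mathrm dz|,
\end{equation}
and therefore
\begin{equation}\label{eq:submean2}
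\pi(1-e^{-\rho^2})|f(x)|^2e^{-|x|^2}\le\int_{B(x,\rho)}|f|^2e^{-|z|^2}\dif z .
\end{equation}

\section{The logarithmic potential}
\label{sec:pot}

Let $P(z)=\prod_{v\in\xi}(z-v)$ and $\vp(z)=\log|P(z)|^2-|z|^2$. Denote by
$\vp_t(x)$ the mean of $\vp$ on the circle of center $x$ and radius $t$, and set
\begin{equation}\label{eq:Y}
Y_t(x)=\vp(x)-\vp_t(x)=t^2+\sum_{v\in\xi\cap B(x,t)}\log\frac{|v-x|^2}{t^2}.
\end{equation}
The last expression involves only $\xi\cap B(x,t)$ and also makes sense under
$\Gin_\infty$.

To a step function $\theta=\sum_i q_i\car_{[0,t_i]}$, with finitely many terms
and all $t_i\ge1$, we associate
\begin{gather*}
Y(\theta)=\sum_iq_iY_{t_i}(0),\qquad
\omega_\theta(s)=\prod_i\min(1,s/t_i^2)^{q_i},\\
Z_n(\theta)=e^{\sum_i q_it_i^2}\prod_{j>n}\E\,\omega_\theta(\Gamma_j).
\end{gather*}
By Kostlan's theorem, $\E e^{Y(\theta)}$ equals $Z_0(\theta)$ under
$\Gin_\infty$ and $Z_1(\theta)$ under its reduced Palm measure. Under $\Gin_N$
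it is $(1+o(1))Z_0(\theta)$ when all $t_i\le\sqrt N/2$, since the factors with
$j>N$ are then $1+O(e^{-cj})$.

\begin{lemma}\label{lem:laplace}
Fix $n\ge0$ and real numbers $q_i$ with $\sum q_i>-n-1$. Uniformly in the $t_i$,
\begin{equation*}
\log Z_n(\theta)=\int_1^\infty\bigl(\theta(\rho)^2+2n\theta(\rho)\bigr)\frac{\mathrm d\rho}\rho+O(1).
\end{equation*}
Moreover $\E\,\omega_\theta(\Gamma_j)\ge c\,\omega_\theta(j)$ for all $j\ge1$.
\end{lemma}
\begin{proof}
Let $g=\log\omega_\theta$, so that $g'(s)=\theta(\sqrt s)/s$. Put
$L_j=\log(\Gamma_j/j)$ and $X_j=g(\Gamma_j)-g(j)$. Then $|X_j|\le C|L_j|$, and
the last claim follows from Jensen's inequality.

The densities of the $\Gamma_j$ add up to $1$, hence
$\sum_{j\ge1}\E g(\Gamma_j)=\int_0^\infty g=-\sum q_it_i^2$. For $j\le n$, we
have $\E g(\Gamma_j)=g(1)+O(1)$, and $g(1)=-2\int_1^\infty\theta\dif\rho/\rho$.
Thus
\begin{equation*}
\log Z_n(\theta)=2n\int_1^\infty\theta\,\frac{\mathrm d\rho}\rho+\sum_{j>n}\bigl(\log\E e^{X_j}-\E X_j\bigr)+O(1).
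\end{equation*}
For fixed $j>n$ the summand is $O(1)$, because $g(s)=g(1)+\theta(0)\log s$ on
$(0,1]$ and $j+\theta(0)>0$. For large $j$ we have
$\E[|L_j|^4e^{C|L_j|}]=O(j^{-2})$, so the summand is
$\frac12\Var X_j+O(j^{-3/2})$. Now $X_j=\theta(\sqrt j)L_j$ unless some $t_i$
lies between $\sqrt j$ and $\sqrt{\Gamma_j}$, and $\Var L_j=1/j+O(j^{-2})$. By
\eqref{eq:gamma} and H\"older's inequality,
\begin{equation*}
\Var X_j=\frac{\theta(\sqrt j)^2}j+O\Bigl(j^{-2}+j^{-1}\sum_ie^{-(\sqrt j-t_i)^2/4}\Bigr).
\end{equation*}
The errors have a bounded sum, and
$\frac12\sum_j\theta(\sqrt j)^2/j=\int_1^\infty\theta^2\dif\rho/\rho+O(1)$.
\end{proof}

We next compare the means on neighbouring circles. As in \cite{BD}, the
exponential moments of a linear statistic are controlled by its variance.

\begin{lemma}\label{lem:reg}
Fix $A,\delta>0$. W.o.p., for all $x,y\in D_1$ and $1\le t\le t'\le R$ such
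that $\sigma=(|x-y|+t'-t)/t\le A$,
\begin{equation*}
|\vp_t(x)-\vp_{t'}(y)|\le\delta\sqrt\sigma\,\log N+1/N .
\end{equation*}
\end{lemma}
\begin{proof}
The function $\E\vp$ is radial, with Laplacian $4(h_N-1)=O(e^{-cN})$ on $D_4$.
So the mean of $\vp_t(x)-\vp_{t'}(y)$ is exponentially small. Up to a constant,
this variable is $\xi(F)$ with
\begin{equation*}
F(v)=2\log\max(t,|v-x|)-2\log\max(t',|v-y|).
\end{equation*}
We have $|F|\le2\sigma$. The norm of $\nabla F$ is zero on the intersection of
$B(x,t)$ and $B(y,t')$. It is at most $2/t$ on their symmetric difference, which
has area $O(\sigma t^2)$, and it is $2|x-y|/(|v-x||v-y|)$ elsewhere. Hence
$\int|\nabla F|^2\le C\sigma$.

Let $\chi$ be a $1/R$-Lipschitz cutoff, equal to $1$ on $D_3$ and to $0$
outside $D_4$. Then $\int|\nabla(\chi F)|^2\le C\sigma$, and $(1-\chi)F$ is
$C\sigma/\sqrt N$-Lipschitz. Recall that
\begin{equation*}
\Var\xi(G)=\frac12\iint|G(v)-G(v')|^2|K_N(v,v')|^2\dif v\dif v' .
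\end{equation*}
This equals $N$ for $G(v)=v$, as $\xi(G)$ is then the trace of the Gaussian
matrix. So $\Var\xi((1-\chi)F)\le C\sigma^2$. For $N=\infty$, the same
expression is at most $C\int|\nabla G|^2$. Since $K_N-K_\infty=O(e^{-cN})$ on
$D_4\times D_4$, we get $\Var\xi(\chi F)\le C\sigma$. Thus $G=F/\sqrt\sigma$
satisfies $\|G\|_\infty\le C$ and $\Var\xi(G)\le C$.

Let $\psi(\lambda)=\log\E e^{\lambda\xi(G)}$ and let $V$ be the space of
polynomials of degree less than $N$. Then $\psi''(\lambda)$ is the variance of
$\xi(G)$ for the projection DPP of $V$ in $L^2(e^{\lambda G-|z|^2}\mathrm dz)$.
This variance is the squared Hilbert--Schmidt norm of the map
$f\mapsto Gf \bmod V$ from $V$ to $L^2/V$. The map does not depend on $\lambda$,
and the norms of the two spaces differ from their values at $\lambda=0$ by
factors at most $e^{|\lambda|\|G\|_\infty/2}$. Hence
$\psi''(\lambda)\le e^{2|\lambda|\|G\|_\infty}\psi''(0)$, and
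$\E e^{\lambda(\xi(G)-\E\xi(G))}$ is bounded for each fixed real $\lambda$.

It follows that $|\xi(G)-\E\xi(G)|\le\delta\log N$ w.o.p. We conclude by a
union bound on a grid of mesh $N^{-10}$, since $\vp_t(x)$ is $CN$-Lipschitz in
$(x,t)$.
\end{proof}

For a tuple $w=(w_1,\dots,w_m)$ of distinct points of $\xi$, let
$\vp^w(z)=\vp(z)-\sum_i\log|z-w_i|^2$ be the potential of $\xi\setminus w$.

\begin{lemma}\label{lem:remove}
Fix $m\ge1$ and $c>0$. Let $\xi$ be a configuration of $N$ points with at most
$\log N$ points in each unit disc. Let $B=B(y,d)$, with $N^c\le d\le2\sqrt N$
and $\xi(B)\ge d^2/4$. Let $w$ be uniform among the $m$-tuples of distinct
points of $\xi\cap B$. For a Borel set $U$ with $1$-neighbourhood $U^+$,
\begin{equation*}
\E_w\int_Ue^{\vp^w}\le(\log N)^{3m}\int_{U^+}\frac{e^{\vp(z)}}{\max(d,|z-y|)^{2m}}\dif z .
\end{equation*}
\end{lemma}
\begin{proof}
Given $x$, the radii $\rho\in[0,1]$ at distance at least $1/(4m)$ from all the
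$|w_i-x|$ form a set of measure at least $1/2$. Applying \eqref{eq:submean} to
$P/\prod(z-w_i)$ with these radii, we get
\begin{equation*}
e^{\vp^w(x)}\le C\int_{B(x,1)}e^{\vp(z)}\prod_i\max(1,|z-w_i|)^{-2}\dif z .
\end{equation*}
The hypotheses imply
\begin{equation*}
\frac1{\xi(B)}\sum_{v\in\xi\cap B}\max(1,|z-v|)^{-2}\le\frac{C(\log N)^2}{\max(d,|z-y|)^2}.
\end{equation*}
At least half of all $m$-tuples have distinct entries. It remains to average
over $w$ and integrate over $x\in U$.
\end{proof}

\begin{lemma}\label{lem:global}
Fix $\beta\in(0,1/2)$ and $\delta>0$, and let $r=N^\beta$. W.h.p., all $x\in D$
outside a set of area at most $1$ satisfy
\begin{equation}\label{eq:global}
e^{\vp(x)}\ge e^{Y_r(x)}\,N^{-3/2-\delta-4\sqrt{1/2-\beta}}\,\|P\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:density} for $N$ and $N+1$, we have $\E\|P\|^2=\pi(N+1)!$. The
variable $\vp(0)$ is distributed as $\sum_{j\le N}\log\Gamma_j$, with mean
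$\log N!-\frac12\log N+O(1)$ and variance $O(\log N)$. By
Lemma~\ref{lem:laplace}, $Y_R(0)/\log N\to0$ in probability. With
Lemma~\ref{lem:reg}, this shows that w.h.p.
$e^{\vp_R(x)}\ge N^{-3/2-\delta}\|P\|^2$ for all $x\in D$.

Let $\lambda=2/\sqrt{1/2-\beta}$. Under $\Gin_\infty$, Lemma~\ref{lem:laplace}
gives $\E e^{\lambda(Y_r(x)-Y_R(x))}\le CN^4$. So
$Y_R(x)\ge Y_r(x)-4\sqrt{1/2-\beta}\,\log N$ except with probability
$O(N^{-4})$, and the same holds under $\Gin_N$ by Lemma~\ref{lem:basic}. The
exceptional set has mean area $O(N^{-3})$. Finally, $\vp=\vp_R+Y_R$.
\end{proof}

\section{Heights of the conditional densities}
\label{sec:heights}

In this section, $k$ depends on $N$ in such a way that
\begin{equation*}
\eps=k/N=N^{-b+o(1)}\quad\text{for some } b\in(0,1].
\end{equation*}

\subsection{Upper bounds}

Jensen's formula alone would suggest the next inequality with $r^{-2}$ in place
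of $r^{-3}$. To gain the extra power, we remove $m$ points from a disc. The
remaining configuration is then biased in favor of a large integral of $e^\vp$
over this disc, and the bias grows with $m$.

\begin{lemma}\label{lem:jensen}
Fix $c,\delta>0$. Let $N^c\le r\le\sqrt N/100$ and $|x|\le\sqrt N-3r$. W.o.p.,
with bounds uniform in $x$ and $r$, every holomorphic function $f$ on $B(x,2r)$
which vanishes on $\xi\cap B(x,2r)$ satisfies
\begin{equation*}
|f(x)|^2e^{-|x|^2}\le N^\delta r^{-3}e^{Y_r(x)}\int_{B(x,2r)}|f|^2e^{-|z|^2}\dif z .
\end{equation*}
\end{lemma}
\begin{proof}
The substitution $f\mapsto f(z+x)e^{-\bar xz-|x|^2/2}$ shows that this is a
property of $(\xi-x)\cap B(0,2r)$. By Lemma~\ref{lem:basic} and stationarity,
we may assume $x=0$. Let $J=\lceil\log N\rceil$ and $d=r/(40J)$.

\emph{Step 1.} We claim that, for any given disc $B=B(y,d)\subset B(0,r)$,
w.o.p.
\begin{equation}\label{eq:mass}
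\int_{B(y,d+1)}e^\vp\ge N^{-\delta/2}r^3e^{\vp_r(0)}.
\end{equation}
Let $\mathcal B$ be the event that \eqref{eq:mass} fails while the conclusions
of Lemma~\ref{lem:basic}(3) hold. Fix $m$ and put $\lambda=N^{-\delta/3}r^3$.
Let $S$ be the number of $m$-tuples $w$ of distinct points of $\xi\cap B$ such
that $\int_Be^{\vp^w}\le\lambda e^{\vp^w_r(0)}$. We have
$\vp^w_r(0)=\vp_r(0)-2m\log r$. On $\mathcal B$, Lemma~\ref{lem:remove} and
Markov's inequality therefore show that at least half of the tuples are
counted, so that $S\ge\frac12(d^2/3)^m$.

Denote by $\E'$ the expectation under $\Gin_{N-m}$, and let
$c_N=\prod_{j=N-m}^{N-1}j!$. By \eqref{eq:density},
\begin{align*}
\E S&=\frac1{\pi^mc_N}\,\E'\Bigl[\car_{\{\int_Be^\vp\le\lambda e^{\vp_r(0)}\}}\int_{B^m}|\Delta(w)|^2\prod_ie^{\vp(w_i)}\dif w\Bigr]\\
&\le c_N^{-1}\,r^{m(m-1)}\lambda^m\,\E'e^{m\vp_r(0)}.
\end{align*}
By Kostlan's theorem and Lemma~\ref{lem:laplace},
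\begin{align*}
\E'e^{m\vp_r(0)}&=e^{-mr^2}\prod_{j=1}^{N-m}\E\max(\Gamma_j,r^2)^m\\
&=e^{-mr^2}\prod_{j=1}^{N-m}\frac{(j+m-1)!}{(j-1)!}\,\E\max(1,r^2/\Gamma_{j+m})^m\\
&\le c_N\,Z_m(-m\car_{[0,r]})\le Cc_N\,r^{-m^2}.
\end{align*}
Hence $\E S\le Cr^{2m}N^{-m\delta/3}$ and
$\P(\mathcal B)\le CJ^{2m}N^{-m\delta/3}$. As $m$ is arbitrary, the claim is
proved. Let $y$ run over a grid of mesh $d$. We find that w.o.p. the integral
of $e^\vp$ over \emph{every} disc of radius $r/(8J)$ in $B(0,r)$ is at least
the right-hand side of \eqref{eq:mass}.

\emph{Step 2.} Write $f=gP$ with $g$ holomorphic on $B(0,2r)$. Put
$I=\int_{B(0,2r)}|g|^2e^\vp$ and $M(t)=\max_{|z|\le t}|g(z)|$. Suppose that the
conclusion fails, that is,
\begin{equation}\label{eq:contra}
|g(0)|^2e^{\vp_r(0)}>N^\delta r^{-3}I .
\end{equation}
For $|y|\le r$ and $r/2\le t<r$, the mean of $|g|^2e^\vp$ on the circle
$|z-y|=t$ is at least $|g(y)|^2e^{\vp_t(y)}$, by Jensen's inequality. By
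Lemma~\ref{lem:reg}, we may assume $\vp_t(y)\ge\vp_r(0)-\delta\log N$ for all
such $y$ and $t$. Integrating in $t$ gives
$M(r)^2e^{\vp_r(0)}\le N^\delta r^{-2}I$. With \eqref{eq:contra}, we obtain
$M(r)\le\sqrt r\,M(0)\le e^JM(0)$.

So there is $0\le i<J$ with $M((i+1)r/J)\le e\,M(ir/J)$. Choose $y$ with
$|y|=ir/J$ and $|g(y)|=M(ir/J)$. Then $|g-g(y)|\le4|g(y)|$ on $B(y,r/J)$. By
the Schwarz lemma, $|g|\ge|g(y)|/2\ge|g(0)|/2$ on $B(y,r/(8J))$. Step~1 now
yields $I\ge\frac14|g(0)|^2N^{-\delta/2}r^3e^{\vp_r(0)}$, which contradicts
\eqref{eq:contra}.
\end{proof}

\begin{theorem}\label{thm:moments}
For $0<q\le3/2$,
\begin{equation*}
\E\int_\C h_k^q\le N^{1+o(1)}\,\eps^{q(3-q)/2}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $\ell=\eps^{-1/2}$ and $0<\delta<b/2$. Consider the radii
$r=2^{-i}\ell/100$, $i\ge0$, which are at least $N^\delta$. Let $\Lambda_r$ be
the set where $3r\le\sqrt N-|x|<6r$, the second inequality being dropped for
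$i=0$. Since $\ell\le\sqrt N$, we have $|\Lambda_r|\le CNr/\ell$.

In the rest of the plane $|x|>\sqrt N-6N^\delta$, and we use
$\E h_k^q\le(\eps h_N)^{\min(q,1)}$. By \eqref{eq:gamma}, this region
contributes at most $CN^{1/2+\delta}\eps^{\min(q,1)}$. This is small enough,
because $q(3-q)/2-\min(q,1)\le1/8$ and $\eps\ge1/N$.

Now fix $r$. Let $Y^\eta_r$ be defined by the last expression of \eqref{eq:Y}
with $\eta$ in place of $\xi$, and set
\begin{equation*}
H(x)=\min\Bigl(1,\ r^{-3}\max\bigl(1,e^{Y_r^\eta(x)}\bigr)\Bigr).
\end{equation*}
We claim that for fixed $p\in(-1,1)$,
\begin{equation}\label{eq:H}
\E\int_{\Lambda_r}H^p\le C|\Lambda_r|\,r^{p^2-3p},\qquad
\E\int_{\Lambda_r}h_kH^p\le C\eps|\Lambda_r|\,r^{p^2-p}.
\end{equation}
Given $\xi$, any $j$ of its points all belong to $\zeta$ with probability at
most $\eps^j$. Expanding the product below, we get
\begin{equation*}
\E\bigl[e^{pY_r^\eta(x)}\mid\xi\bigr]\le\Pi(x,\xi):=e^{pr^2}\prod_{v\in\xi\cap B(x,r)}\bigl((|v-x|/r)^{2p}+\eps\bigr).
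\end{equation*}
Hence $\E[H(x)^p\mid\xi]\le\Phi(x,\xi)$, where
$\Phi=\min\bigl(r^3,\ r^{-3p}\Pi+\min(1,r^{-3p})\bigr)$. In the same way,
$\E[H(w)^p\mid\xi,\,w\in\zeta]\le\Phi(w,\xi\setminus w)$. In view of
\eqref{eq:campbell}, the two expectations in \eqref{eq:H} are at most
\begin{equation*}
\E\int_{\Lambda_r}\Phi(x,\xi)\dif x\qquad\text{and}\qquad
\pi\eps\,\E\sum_{w\in\xi\cap\Lambda_r}\Phi(w,\xi\setminus w).
\end{equation*}
Both variables are bounded by a power of $N$ and depend only on
$\xi\cap B(0,\sqrt N-2r)$. By Lemma~\ref{lem:basic}, we may replace $\Gin_N$ by
$\Gin_\infty$, at a cost smaller than any power of $N$. By stationarity, it
remains to bound the mean of $\Pi(0,\xi)$ under $\Gin_\infty$ ($n=0$) and under
its reduced Palm measure ($n=1$). With $\theta=p\car_{[0,r]}$, this mean is
\begin{equation*}
Z_n(\theta)\prod_{j>n}\Bigl(1+\eps\,\frac{\P(\Gamma_j<r^2)}{\E\,\omega_\theta(\Gamma_j)}\Bigr)
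\le Z_n(\theta)\,e^{C\eps r^2}\le Cr^{p^2+2np}.
\end{equation*}
Here we used both parts of Lemma~\ref{lem:laplace}, together with
$\sum_{j\le r^2}(r^2/j)^p\le Cr^2$ and $\sum_j\P(\Gamma_j<r^2)=r^2$. This
proves \eqref{eq:H}.

For $q<1$, we write $h_k^q=(h_kH^{q-1})^q(H^q)^{1-q}$. H\"older's inequality
and \eqref{eq:H} give
\begin{equation}\label{eq:small}
\E\int_{\Lambda_r}h_k^q\le C|\Lambda_r|\,\eps^q\,r^{q(q-1)}.
\end{equation}
For $q\ge1$, let $x\in\Lambda_r$ and $n_x=\zeta(B(x,2r))$. Apply
Lemma~\ref{lem:jensen} to the functions
$f(z)\prod_{w\in\zeta\cap B(x,2r)}(z-w)$ with $f\in V_\eta$. By \eqref{eq:h},
w.o.p.
\begin{equation*}
h_k(x)\le\pi N^\delta r^{-3}e^{Y_r(x)}\prod_{w\in\zeta\cap B(x,2r)}\frac{16r^2}{|x-w|^2}
\le\pi N^\delta\,16^{n_x}\,r^{-3}e^{Y_r^\eta(x)}.
\end{equation*}
Moreover $\P(n_x\ge j)\le(4\eps r^2)^j/j!\le1/j!$ and $h_k\le1$. So
$h_k(x)\le N^{2\delta}H(x)$ w.o.p., and \eqref{eq:H} with $p=q-1$ gives
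\begin{equation}\label{eq:large}
\E\int_{\Lambda_r}h_k^q\le CN^{\delta}|\Lambda_r|\,\eps\,r^{(q-1)(q-2)}.
\end{equation}
The exponents of $r$ in \eqref{eq:small} and \eqref{eq:large} are at least
$-1/4$. Both bounds are therefore at most
$CN^{1+\delta}\eps^{q(3-q)/2}(r/\ell)^{3/4}$. We sum over $r$ and let
$\delta\to0$.
\end{proof}

\subsection{Lower bounds}

We first find many locations at which $\vp$ is large compared with its
surroundings. This involves $\xi$ only.

\begin{lemma}\label{lem:good}
Let $\beta\in(0,1/2)$, $q\in(0,3/2]$ with $\beta q^2<1$, and $\gamma\in(0,1)$.
There is a constant $C_\gamma$ such that the following holds for all small
enough $\delta>0$, with $r=N^\beta$ and $t=N^\delta$. W.h.p., the set of
$x\in D$ such that
\begin{equation}\label{eq:good}
\begin{gathered}
Y_r(x)\ge2q\log r,\qquad\int_{B(x,t)}e^{\vp-\vp(x)}\le\pi(1+\gamma),\\
\int_{B(x,r)\setminus B(x,t/2)}e^{\vp-\vp(x)}\le N^{-\delta}r^{3-2q}
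\end{gathered}
\end{equation}
has area at least $N^{1-\beta q^2-C_\gamma\delta}$.
\end{lemma}
\begin{proof}
Let $Q=2+10/\gamma$ and $\mu(u)=2q\log u+2Q\log t$. Let $\mathcal U$ be the set
of radii $2^{-i}r$ lying in $[t/2,r]$, and $A_u=\{u/2\le|z|\le u\}$. Let
$\mathcal E(x)$ be the event that
\begin{itemize}
\item[(a)] $|Y_u(x)-\mu(u)|\le\delta\log N$ for all
$u\in\mathcal U\cup\frac14\mathcal U\cup\{2t\}$;
\item[(b)] $\int_{x+A_u}e^{pY_{u/4}(z)}\dif z\le N^\delta u^{2+p^2}$ for all
$u\in\mathcal U$ and $p\in\{1,q\}$;
\item[(c)] $\int_{B(x,t)}e^{Y_r(z)-Y_r(x)}\dif z\le\pi(1+\gamma/2)$.
\end{itemize}
It is determined by $(\xi-x)\cap B(0,2r)$.

\emph{Step 1: w.o.p., $\mathcal E(x)$ implies \eqref{eq:good} for all $x\in D$.}
The first inequality follows from (a). The second follows from (c), because
Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:flat}
\sup_{x\in D,\ |z-x|\le t}|\vp_r(z)-\vp_r(x)|=o(1).
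\end{equation}
For $z\in x+A_u$, the same lemma and (a) give
\begin{align*}
\vp(z)-\vp(x)&=Y_{u/4}(z)+\vp_{u/4}(z)-\vp_u(x)-Y_u(x)\\
&\le Y_{u/4}(z)+2\delta\log N-\mu(u).
\end{align*}
By (b) with $p=1$, the integral of $e^{\vp-\vp(x)}$ over $x+A_u$ is at most
$N^{(3-2Q)\delta}u^{3-2q}$. Summing over $u$ yields the third inequality.

\emph{Step 2: the probability of $\mathcal E(0)$.} Let
$\theta=q\car_{[0,r]}+Q\car_{[0,2t]}$. Let $\P_\theta$ be the law with density
proportional to $e^{Y(\theta)}$ with respect to $\Gin_N$. It is the projection
DPP of the polynomials of degree less than $N$ for the weight
$\omega_\theta(|z|^2)e^{-|z|^2}$. We show that
$\P_\theta(\mathcal E(0))\ge1/2$.

For the radii in (a), $\mu(u)=2\int_1^u\theta\dif\rho/\rho+O(1)$. So
Lemma~\ref{lem:laplace} gives
$\E_\theta e^{\pm\delta(Y_u(0)-\mu(u))}\le Cu^{\delta^2}$, and (a) fails with
$\P_\theta$-probability $O(N^{-\delta^2/2}\log N)$.

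Let $\mathcal F$ be the event that (b) fails for given $u$ and $p$. By
Lemma~\ref{lem:laplace} and Markov's inequality, it has probability
$O(N^{-\delta})$ under $\Gin_\infty$, hence under $\Gin_N$. It depends only on
the points in the annulus $A'=\{u/4\le|z|\le5u/4\}$. Let $\theta'$ vanish on
$(u/8,2u]$ and agree with $\theta$ elsewhere. Let $\omega$ be the multiple of
$\omega_{\theta'}$ which equals $1$ on $[u^2/64,4u^2]$. The restrictions of
$\Gin_N$ and $\P_{\theta'}$ to $A'$ have the same eigenfunctions. Their
eigenvalues are respectively
\begin{equation*}
\lambda_j=\P(u/4\le\sqrt{\Gamma_j}\le5u/4)\quad\text{and}\quad
\lambda_j/\E\,\omega(\Gamma_j),\qquad1\le j\le N .
\end{equation*}
If $u/6\le\sqrt j\le3u/2$, then $\E\,\omega(\Gamma_j)=1+O(e^{-cu^2})$, by
\eqref{eq:gamma} and the bound $\omega(s)\le\max(1,s/u^2)^{q+Q}$. Otherwise
$\lambda_j\le e^{-cu^2}$ and
$\E\,\omega(\Gamma_j)\ge c\,\omega(j)\ge cu^{-2(q+Q)}$. By \eqref{eq:coupling},
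$\P_{\theta'}(\mathcal F)=O(N^{-\delta})$. The Cauchy--Schwarz inequality gives
\begin{equation*}
\P_\theta(\mathcal F)^2\le C\,\frac{Z_0(2\theta-\theta')Z_0(\theta')}{Z_0(\theta)^2}\,\P_{\theta'}(\mathcal F).
\end{equation*}
The fraction is bounded by Lemma~\ref{lem:laplace}, because the three step
functions agree outside $(u/8,2u]$. So (b) fails with $\P_\theta$-probability
$O(N^{-\delta/2}\log N)$.

For (c), let $\alpha=q+Q$. Let now $\omega$ be the multiple of $\omega_\theta$
which equals $s^\alpha$ on $[0,4t^2]$, and put
$\nu_j=\int_0^\infty s^{j-1}\omega(s)e^{-s}\dif s$. Dividing by $|P(0)|^2$
changes the weight $\omega(s)$ into $\omega(s)/s$, and multiplies the
normalizing constant by $\nu_0/\nu_N$. For the new weight, the mean of
$|P(z)|^2$ is $\nu_N\sum_{j=0}^N|z|^{2j}/\nu_j$, by the formula for the
intensity of the ensemble with $N+1$ points. Hence the variable
$X=\pi^{-1}\int_{B(0,t)}e^{\vp-\vp(0)}$ satisfies
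\begin{equation*}
\E_\theta X=\sum_{j=0}^N\frac{\nu_0}{\nu_j}\,j!\,\P(\Gamma_{j+1}\le t^2).
\end{equation*}
We have $\nu_0\le\Gamma(\alpha)$, and $\nu_j\ge(1-o(1))\Gamma(j+\alpha)$
uniformly for $j\le2t^2$. For larger $j$ we have $\nu_j\ge(j-1)!/2$, and these
terms add up to $o(1)$ by \eqref{eq:gamma}. Thus
\begin{equation*}
\E_\theta X\le\sum_{j\ge0}\frac{j!\,\Gamma(\alpha)}{\Gamma(j+\alpha)}+o(1)
=\frac{\alpha-1}{\alpha-2}+o(1)\le1+\frac\gamma{10}+o(1).
\end{equation*}
Since $X\ge1-e^{-t^2}$ by \eqref{eq:submean2}, we get
$\P_\theta(X>1+\gamma/3)\le3/10+o(1)$. The density of $\P_\theta$ has second
moment at most $N^C$, so \eqref{eq:flat} holds w.o.p. under $\P_\theta$ as
well. Hence (c) holds with $\P_\theta$-probability at least $2/3$, and
$\P_\theta(\mathcal E(0))\ge1/2$.

On $\mathcal E(0)$, condition (a) gives
$Y(\theta)\le2q^2\log r+C_\gamma\delta\log N$. Also $Z_0(\theta)\ge cr^{q^2}$.
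Enlarging $C_\gamma$ when necessary, we obtain
\begin{equation}\label{eq:onepoint}
\P(\mathcal E(0))=\E\bigl[e^{Y(\theta)}\bigr]\,\E_\theta\bigl[\car_{\mathcal E(0)}e^{-Y(\theta)}\bigr]\ge r^{-q^2}N^{-C_\gamma\delta}.
\end{equation}

\emph{Step 3: the area.} By Lemma~\ref{lem:basic}, we may work under
$\Gin_\infty$. Choose at least $cN/r^2$ discs of radius $r/2$ in $D$, with
centers at mutual distances at least $10r$. Let $S_i$ be the area of the set of
$x$ in the $i$-th disc for which $\mathcal E(x)$ holds, and $S=\sum S_i$. By
\eqref{eq:onepoint}, $\E S\ge cN^{1-C_\gamma\delta}r^{-q^2}$.

Suppose that this set contains a point $x$. Any other point $z$ of it lies in
$B(x,t)$ or in some $x+A_u$. In the latter case $Y_{u/4}(z)\ge2q\log u$, by (a)
at $z$. By (b) at $x$ with $p=q$, such points occupy an area at most
$N^\delta u^{2-q^2}$. We thus have the deterministic bound
\begin{equation*}
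S_i\le S_*:=N^{3\delta}\max(1,r^{2-q^2}).
\end{equation*}
By Lemma~\ref{lem:basic}(2), $\Var S\le S_*\,\E S+o(1)$. Since $2\beta<1$ and
$\beta q^2<1$, the ratio $S_*/\E S$ tends to $0$ when $\delta$ is small. So
$S\ge\E S/2$ w.h.p., and Step~1 completes the proof.
\end{proof}

To pass from $\vp$ to $h_k$, we divide $P$ by a few nearby missing zeros.

\begin{lemma}\label{lem:test}
Fix $0<\delta<b/2$.
\begin{enumerate}
\item W.h.p., $h_k(x)\ge N^{-\delta}e^{\vp(x)}/\|P\|^2$ for all $x\in D$.
\item Let $b/2<\beta<1/2$, $r=N^\beta$ and $t=N^\delta$. Let $\xi$ satisfy the
conclusions of Lemma~\ref{lem:basic}(3) with $c=b/2$, and let $x\in D$ be such
that $e^{\vp(x)}\ge N^{-6}\|P\|^2$. Given $\xi$, with probability $1-o(1)$,
\begin{equation*}
\frac\pi{h_k(x)}\le(1+o(1))\int_{B(x,t)}e^{\vp-\vp(x)}+N^{\delta/2}\int_{B(x,r)\setminus B(x,t/2)}e^{\vp-\vp(x)}+o(1).
\end{equation*}
All the terms $o(1)$ are uniform in $\xi$ and $x$.
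\end{enumerate}
\end{lemma}
\begin{proof}
With $w=W_N$, we have $h_k\ge h_1=\pi e^{\vp^w}/\int e^{\vp^w}$. Apply
Lemma~\ref{lem:remove} with $m=1$ and $B=B(0,2\sqrt N)$. W.h.p.,
$\int e^{\vp^w}\le N^{\delta/2-1}\|P\|^2$ and $e^{\vp^w}\ge e^\vp/(9N)$ on $D$.
This proves (1).

For (2), choose $\beta'\in(b/2,\beta)$ and an integer $m$ with
$2m(\beta-\beta')>7$. Let $d=N^{\beta'}$ and $B=B(x,d)$. Given $\xi$, the
variable $\zeta(B)$ is hypergeometric with mean at least $\eps d^2/2\to\infty$.
So $\zeta(B)\ge m$ with probability $1-o(1)$. On this event, choose uniformly
an $m$-tuple $w$ of distinct points of $\zeta\cap B$. By symmetry, it is
uniform among the $m$-tuples of distinct points of $\xi\cap B$. The polynomial
$P/\prod(z-w_i)$ belongs to $V_\eta$, hence
\begin{equation*}
\pi/h_k(x)\le\int_\C e^{\vp^w-\vp^w(x)}.
\end{equation*}
At most $Cd^2/\log N$ points of $\xi$ lie within $d/\log N$ of $x$. With
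probability $1-o(1)$ none of them is chosen, and then
$\vp^w-\vp^w(x)=\vp-\vp(x)+o(1)$ on $B(x,t)$. On $U=\C\setminus B(x,t)$, we use
$e^{-\vp^w(x)}\le d^{2m}e^{-\vp(x)}$, Lemma~\ref{lem:remove} and Markov's
inequality. With probability $1-o(1)$,
\begin{equation*}
\int_Ue^{\vp^w-\vp^w(x)}\le N^{\delta/2}\Bigl(\int_{B(x,r)\setminus B(x,t/2)}e^{\vp-\vp(x)}+(d/r)^{2m}N^6\Bigr).
\end{equation*}
Since $(d/r)^{2m}\le N^{-7}$, the result follows.
\end{proof}

\subsection{Peaks and valleys}

For random variables $X_N$, the notation $X_N=N^{s+o(1)}$ means that
$\log X_N/\log N\to s$ in probability.

\begin{theorem}\label{thm:level}
For $0<q<3/2$, let $L_q=\{x\in\C:\ h_k(x)\ge\eps^{3/2-q}\}$. Let
$L_{3/2}=\{x\in\C:\ h_k(x)\ge\lambda\}$, where $\lambda\in(0,1)$ is fixed. For
$0<q\le3/2$:
\begin{enumerate}
\item if $bq^2<2$, then $|L_q|=N^{1-bq^2/2+o(1)}$;
\item if $bq^2>2$, then $L_q$ is empty w.h.p.
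\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:moments} and Markov's inequality,
\begin{equation*}
\E|L_q|\le C\eps^{-q(3/2-q)}\,\E\int h_k^q\le N^{1+o(1)}\eps^{q^2/2}.
\end{equation*}
This is the upper bound in (1). If $bq^2>2$, then $q>1$, and
\eqref{eq:submean2} with H\"older's inequality gives
$\max h_k^q\le C\int h_k^q$. So $\P(L_q\ne\emptyset)$ obeys the same bound,
which proves (2).

We turn to the lower bound in (1). If $q<3/2$, take $q'$ slightly larger than
$q$. If $q=3/2$, take $q'=q$. Take $\beta$ slightly larger than $b/2$ if $b<1$,
and slightly smaller than $1/2$ if $b=1$. Then choose $\gamma\in(0,1)$ with
$1+\gamma<1/\lambda$, and finally a small $\delta$. Let $G$ be the set of
$x\in D$ which satisfy \eqref{eq:global}, and \eqref{eq:good} with $q'$ in
place of $q$. By Lemmas~\ref{lem:global} and~\ref{lem:good}, w.h.p.
\begin{equation*}
|G|\ge N^{1-\beta q'^2-C_\gamma\delta}-1 .
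\end{equation*}
This exponent can be made arbitrarily close to $1-bq^2/2$. It is thus enough to
show that $|G\cap L_q|\ge|G|/2$ w.h.p.

If $b=1$, then $q<3/2$. By Lemma~\ref{lem:test}(1), w.h.p., on $G$,
\begin{equation*}
h_k\ge N^{2q'\beta-3/2-2\delta-4\sqrt{1/2-\beta}}.
\end{equation*}
This exceeds $\eps^{3/2-q}$ when $1/2-\beta$ and $\delta$ are small in terms of
$q'-q$.

If $b<1$, every $x\in G$ satisfies $e^{\vp(x)}\ge N^{-6}\|P\|^2$. By
Lemma~\ref{lem:test}(2), with conditional probability $1-o(1)$ given $\xi$,
\begin{equation*}
1/h_k(x)\le1+\gamma+o(1)+N^{-\delta/2}r^{3-2q'}.
\end{equation*}
For $q=3/2$, this is less than $1/\lambda$. For $q<3/2$, it is less than
$\eps^{q-3/2}$ when $\beta-b/2$ is small in terms of $q'-q$. The conditional
mean of $|G\setminus L_q|$ is therefore $o(|G|)$, and Markov's inequality
concludes.
\end{proof}

\begin{corollary}\label{cor:peaks}
If $b<8/9$, then $\max_\C h_k\to1$ in probability. If $8/9\le b\le1$, then
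\begin{equation*}
\max_\C h_k=N^{\sqrt{2b}-3b/2+o(1)}.
\end{equation*}
This exponent is negative for $b>8/9$.
\end{corollary}
\begin{proof}
For $b<8/9$, apply Theorem~\ref{thm:level} with $q=3/2$ and $\lambda$ close to
$1$. For $b>8/9$, apply it with $q$ on either side of $\sqrt{2/b}$. For
$b=8/9$, let $q$ increase to $3/2$ and use $h_k\le1$.
\end{proof}

Most of the disc lies far below the mean height $\eps$, while the algorithm
lands far above it.

\begin{theorem}\label{thm:typical}
Let $X$ be uniform on $B(0,\sqrt N)$ and independent of the algorithm. In
probability,
\begin{equation*}
\frac{\log h_k(X)}{\log\eps}\longrightarrow\frac32,\qquad
\frac{\log h_k(W_{N-k+1})}{\log\eps}\longrightarrow\frac12 .
\end{equation*}
\end{theorem}
\begin{proof}
For $|p|\le1/2$, Theorem~\ref{thm:moments} gives
\begin{equation*}
\E\,h_k(W_{N-k+1})^p=\frac1{\pi k}\,\E\int h_k^{1+p}\le N^{o(1)}\eps^{(p-p^2)/2}.
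\end{equation*}
Markov's inequality, with small $p$ of either sign, proves the second limit.

By Theorem~\ref{thm:level}, $X\notin L_q$ w.h.p. for every small $q>0$. For the
converse bound, we may assume $X\in D$, since $\kappa$ can be taken close to
$1$. Choose $\beta$ close to $b/2$ as in the proof of Theorem~\ref{thm:level},
and let $r=N^\beta$. By Lemmas~\ref{lem:basic} and~\ref{lem:laplace}, w.h.p.
$Y_r(X)\ge-\delta\log N$ and $\int_{B(X,r)}e^{Y_r}\le N^\delta r^3$. Also
\eqref{eq:global} holds at $X$ w.h.p. If $b=1$, Lemma~\ref{lem:test}(1) gives
$h_k(X)\ge N^{-3/2-3\delta-4\sqrt{1/2-\beta}}$. If $b<1$, Lemma~\ref{lem:reg}
gives $\int_{B(X,r)}e^{\vp-\vp(X)}\le N^{3\delta}r^3$, and
Lemma~\ref{lem:test}(2) yields $h_k(X)\ge N^{-3\beta-4\delta}$ w.h.p. We let
$\delta\to0$ and $\beta\to b/2$.
\end{proof}

\section{Simulation}
\label{sec:simul}

\subsection{Rejection sampling}

When $k$ points remain, the usual method proposes $x$ with density
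$h_N/(\pi N)$ and accepts it with probability $h_k(x)/h_N(x)$. On average it
makes $\sum_kN/k\sim N\log N$ proposals. The best rejection method with this
proposal law accepts with probability $h_k(x)/(M_kh_N(x))$, where
\begin{equation*}
M_k=\sup_{x\in\C}\frac{h_k(x)}{h_N(x)}\le1 .
\end{equation*}
Given the points already drawn, it makes on average $NM_k/k$ proposals at this
step. We grant it the value of $M_k$ for free.

\begin{theorem}\label{thm:rejection}
The expected total number of proposals of the best method is
\begin{equation*}
\E\sum_{k=1}^N\frac{NM_k}k=\Bigl(\frac89+o(1)\Bigr)N\log N .
\end{equation*}
At the last step, $NM_1=N^{\sqrt2-1/2+o(1)}$.
\end{theorem}
\begin{proof}
We first compare $M_k$ with $\max h_k$. On $B(0,\sqrt N+1)$ we have
$h_N\ge c$. Outside this disc, write $|x|=y\sqrt N$ and
\begin{equation*}
v_k(x)=(N-1)!\,h_k(x)\,e^{|x|^2}|x|^{2-2N}.
\end{equation*}
Let $\bar v_k$ be the mean of $v_k$ on the circle $|x|=\sqrt N$. By
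\eqref{eq:h}, $v_k$ is a sum of squared moduli of polynomials in $1/x$. The
bound on the Poisson kernel gives $v_k(x)\le\frac{y+1}{y-1}\bar v_k$. On the
other hand,
\begin{equation*}
v_N(x)=\sum_{i=0}^{N-1}y^{-2i}\prod_{j=1}^i\Bigl(1-\frac jN\Bigr).
\end{equation*}
Hence $\bar v_N\le C\sqrt N$. Keeping only the terms $i\le\sqrt N$, we also get
$v_N(x)\ge c\frac{y+1}{y-1}$ for $y\ge1+N^{-1/2}$. It follows that
\begin{equation}\label{eq:M}
\max h_k\le M_k\le C\max h_k+C\bar v_k,\qquad
\E\bar v_k=\eps\bar v_N\le Ck/\sqrt N .
\end{equation}

Let $k=\lfloor N^a\rfloor$ with $0<a<1$. By \eqref{eq:M} and
Corollary~\ref{cor:peaks}, $\E M_k$ tends to $1$ if $a>1/9$ and to $0$ if
$a<1/9$. As $M_k$ is nondecreasing in $k$, we obtain
$\sum_k\E M_k/k=(8/9+o(1))\log N$. The last assertion follows from \eqref{eq:M}
and Corollary~\ref{cor:peaks} with $k=1$.
\end{proof}

\subsection{Locating a missing point}

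The configuration $\eta$ is also what remains after erasing $k$ uniformly
chosen points of $\Gin_N$. An observer of $\eta$ who names a disc of radius
$\rho$ catches an erased point with probability at best
\begin{equation*}
\mathfrak p_k(\rho)=\sup_{x\in\C}\P\bigl(\zeta\cap B(x,\rho)\ne\emptyset\mid\eta\bigr).
\end{equation*}

\begin{corollary}
Fix $\rho>0$ and let $k=N^{a+o(1)}$ with $0\le a<1$. If $a<1/9$, then
$\mathfrak p_k(\rho)\to0$ in probability. If $a>1/9$, then
$\mathfrak p_k(\rho)\ge1-e^{-\rho^2}-o(1)$ in probability.
\end{corollary}
\begin{proof}
The conditional mean of $\zeta(B(x,\rho))$ is at most $\rho^2\max h_k$.
Conversely, given $\eta$, this variable is a sum of independent Bernoulli
variables whose largest parameter is
\begin{equation*}
\max_{f\in V_\eta,\ \|f\|=1}\int_{B(x,\rho)}|f|^2e^{-|z|^2}\dif z\ge(1-e^{-\rho^2})\,h_k(x),
\end{equation*}
by \eqref{eq:h} and \eqref{eq:submean2}. Thus
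$(1-e^{-\rho^2})\max h_k\le\mathfrak p_k(\rho)\le\rho^2\max h_k$, and
Corollary~\ref{cor:peaks} applies.
\end{proof}

By comparison, for $N$ independent uniform points in $B(0,\sqrt N)$, the same
probability tends to $0$ whenever $k=o(N)$.

\end{document}
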